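# A Tight Trade-off Between Integer Variables and Constraints for the Dial-a-Ride Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact methods for ridepooling rely on mixed-integer linear programming (MILP) formulations of the dial-a-ride problem (DARP). The known models differ widely in their numbers of integer variables and constraints. We ask how far one number can be reduced at the expense of the other, over all formulations whose constraints do not depend on the routing costs.

We determine this trade-off up to constant factors. Consider instances with $n$ requests, a fixed vehicle capacity $Q\ge2$, integer time data, and a polynomially bounded planning horizon. With $m$ inequalities, $\Theta(n\log(n/\log m))$ integer variables are sufficient and, in the worst case, necessary. This holds throughout the range $Cn^2\le m\le 2^{\beta n}$, for constants $C,\beta>0$. The lower bound already applies when every customer time window is a single point. It allows unbounded integer variables, semidefinite constraints, and a small constant relative error for metric costs. In particular, formulations of polynomial size need $\Theta(n\log n)$ integer variables in the worst case, the same order as the number of bits in a list of all tours of a solution.

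## 1 Introduction

A ridepooling provider has to decide which customers share a vehicle and in which order their stops are visited. The dial-a-ride problem (DARP) models this decision. Each request must be picked up and delivered by the same vehicle, subject to capacities, time windows, and ride time limits, and the routing costs are to be minimized. The performance of exact methods depends strongly on the MILP formulation that is chosen.

This paper is motivated by Gaul et al. (2023). They describe the existing formulations as compromises between few binary variables and few constraints, and they take two steps towards a better compromise. Their aggregated location-augmented-event-based (ALAEB) model moves pairing, precedence, and capacity into a continuous flow and retains $O(n^2)$ binary variables. Their preprint also stated that no integer variables are needed once the time windows shrink to points. The authors withdrew that statement, and it does not appear in the published version (Gaul et al., 2025). The question behind both steps remains: how much of the DARP can be left to the continuous part of a model?

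We answer this question up to constant factors, for formulations whose constraints are independent of the costs. Even with two seats and point time windows, every such formulation of polynomial size needs $\Omega(n\log n)$ integer variables in the worst case. Reducing this number to $O(n)$ requires exponentially many inequalities (see Theorem 2). For fixed capacity and polynomially bounded integer time data, we give formulations that match the lower bound at all intermediate sizes (see Theorems 1 and 3).

### 1.1 Related Work

The location-based models of Cordeau (2006) and Ropke et al. (2007) use binary variables for pairs of consecutive locations. Furtado et al. (2017) obtain a compact two-index model for pick-up and delivery by propagating tour labels. Binary variables represent transitions between vehicle occupancies in Gaul et al. (2022), route fragments in Rist and Forbes (2021), and entire tours in Ropke and Cordeau (2009). Golak and Schulz (2026) strengthen the event-based model by ride time inequalities. For one seat and fixed times, the problem is a network flow problem, a fact used for taxi routing by Bertsimas et al. (2019).

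Lower bounds on the number of integer variables were initiated by Hildebrand et al. (2017). The closest work to ours is Cevallos et al. (2018). They prove that subexponential formulations of the traveling salesman problem (TSP) need $\Omega(n/\log n)$ integer variables, while $O(n\log n)$ suffice. To our knowledge, this is also the best lower bound previously available for the DARP. Schade et al. (2024) obtain $\Omega(n/\log^2n)$ for stable set and knapsack.

Both of the latter papers convert a MILP into a single approximate linear program and bound the size of that program from below. The instances that we use have exact linear formulations of size $2^{O(n)}$, so this approach cannot give a superlinear bound for them.

For formulations without integer variables, exponential lower bounds are now known even for semidefinite approximations. Kothari and Lin (2026) treat constraint satisfaction problems. The preprint arXiv:2612.35578 uses bounded independence and covers, among other problems, the metric TSP. Proposition 8 below is a result of this kind, and we do not claim its principle as new. We prove it in the form that we need. The additional step in this paper is to show that a small and accurate convex model cannot contain even a tiny *fraction* of the DARP solutions, and to connect that fraction to the number of integer variables.

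### 1.2 Our Contribution

Throughout, the constraints of a formulation do not depend on the routing costs. Our results are the following.

- For an explicit instance with point time windows and any capacity $Q\ge2$, a formulation with $m$ inequalities needs at least $\alpha n\log(\alpha n/\log(m+n))$ integer variables, where $\alpha>0$ is an absolute constant (Theorem 2).
- This bound allows general integer variables, semidefinite constraints, and a small constant relative error for metric costs.
- For fixed capacity and polynomially bounded integer time data, a *block-event-based formulation*, together with a compact location-based one, attains the bound up to a constant factor with binary variables (Theorems 1 and 3).
- For exact formulations, the lower bound also holds for a single vehicle with at least two seats and no time constraints (Corollary 4).

Section 2 defines the setting and presents the formulations. Section 3 states the main results, and Section 4 describes the four methods behind the lower bound. Section 5 concludes. The proofs are collected in the electronic companions.

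## 2 MILP formulations

We follow the notation of Gaul et al. (2023). Request $i\in R=\{1,\dots,n\}$ has $q_i\ge1$ passengers, a pick-up location $i^+\in P$, a delivery location $i^-\in D$, a service time $s_i$, and a maximum ride time $L_i$. Both locations inherit $q_i$ and $s_i$. The elements of $P\cup D$ are called *stops*, the depot is $0$, and $J=P\cup D\cup\{0\}$. There are $K$ vehicles of capacity $Q$, travel times $\bar t_{ij}$, and time windows $[e_j,\ell_j]\subseteq[0,T]$.

A feasible solution consists of at most $K$ tours from and to the depot that together visit each stop once. Each request is picked up and later delivered in the same tour, and the load never exceeds $Q$. Moreover, there must be service start times $\bar B_j$ that respect the travel and service times, the time windows, the horizon $[0,T]$, and $\bar B_{i^-}-\bar B_{i^+}-s_i\le L_i$.

Let $X$ be the set of arc incidence vectors $\bar x=(\bar x_{ij})$ of the feasible solutions. An *instance* comprises all data except the costs $\bar c_{ij}$. Costs are *metric* if they are nonnegative, symmetric, and satisfy the triangle inequality. We write $\log$ for the binary logarithm.

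### 2.1 Size and Accuracy of a Formulation

A *formulation* of an instance consists of a polyhedron $Y$, an affine map $\pi$ from $Y$ to the space of arc vectors, and $k$ designated coordinates $\sigma(y)\in\mathbb R^k$. A point $y\in Y$ is *integer feasible* if $\sigma(y)\in\mathbb Z^k$. We require that every $x\in X$ equals $\pi(y_x)$ for some integer feasible $y_x$.

The formulation is *exact* if $\pi(y)\in\operatorname{conv}X$ for all integer feasible $y$. It is *$\eta$-accurate* if
$$\bar c^\top\pi(y)\ \ge\ (1-\eta)\min_{x\in X}\bar c^\top x \tag{1}$$
holds for all integer feasible $y$ and all metric costs $\bar c$. Exact formulations are $\eta$-accurate for every $\eta\ge0$. Neither notion requires $\pi(y)$ to be integral.

The *size* $m$ is the number of inequalities describing $Y$, including variable bounds. Equations and continuous variables are not counted, and coefficients may be arbitrary real numbers. In a *semidefinite formulation* of size $m$, the inequalities are replaced by a condition $\mathsf S(y)\succeq0$, where $\mathsf S$ is an affine map into the symmetric matrices of order $m$. Linear formulations are the diagonal case.

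We use the logarithmic encoding of a choice (see Vielma and Nemhauser, 2011). Let $z\in\mathbb R^g_{\ge0}$ with $\sum_i z_i=1$, and take distinct words $a_1,\dots,a_g\in\{0,1\}^{\lceil\log g\rceil}$. Every integer point of the unit cube is a vertex. Hence $\sum_i z_ia_i$ is integral if and only if $z$ is a unit vector. We say that these $\lceil\log g\rceil$ binary variables *encode* $z$.

### 2.2 Location-Based MILP Formulation

The first formulation combines standard ingredients, including the tour labels of Furtado et al. (2017). Besides $\bar x_{ij}\ge0$ for $i\ne j$, each stop $j$ has a time $\bar B_j\in[e_j,\ell_j]$, a load $Q_j\in[0,Q]$, a position $u_j\in[1,2n]$, and a label $v_j\in[1,n]$. We set $\bar x_{0j}=0$ for $j\in D$ and impose
$$
\begin{aligned}
&\textstyle\sum_i\bar x_{ij}=\sum_i\bar x_{ji}=1 &&j\in P\cup D,\\
&\textstyle\sum_j\bar x_{0j}\le K,\\
&\bar B_{i^-}-\bar B_{i^+}-s_i\le L_i,\quad u_{i^+}\le u_{i^-},\quad v_{i^+}=v_{i^-} &&i\in R,\\
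&\bar x_{0i^+}=1\ \Rightarrow\ \bar B_{i^+}\ge\bar t_{0i^+},\ Q_{i^+}=q_i,\ u_{i^+}=1,\ v_{i^+}=i &&i\in R,\\
&\bar x_{ij}=1\ \Rightarrow\ \bar B_j\ge\bar B_i+s_i+\bar t_{ij},\ Q_j=Q_i\pm q_j,\ u_j=u_i+1,\ v_j=v_i &&i,j\in P\cup D,\\
&\bar x_{i0}=1\ \Rightarrow\ \bar B_i+s_i+\bar t_{i0}\le T &&i\in P\cup D.
\end{aligned}
$$
The sign is $+$ for $j\in P$ and $-$ for $j\in D$. All variables are bounded, so each implication can be written with a constant number of big-$M$ inequalities.

The only integer variables are those that encode the vector $(\bar x_{ij})_j$ for each stop $i$. Together with the degree equations, they make $\bar x$ integral. The positions then exclude cycles that avoid the depot. Labels and positions enforce pairing and precedence. Thus the formulation is exact.

### 2.3 Block-Event-Based MILP Formulation

Assume now that all time data are integers. For given tours, the time constraints are difference constraints, so it suffices to consider integer service times.

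We concatenate the tours of a solution into one sequence of $2n$ stops. A *timed event* records the current stop, its service start time, the requests on board after the service together with their pick-up times, and the number of tours started so far. Including an initial event at the depot, there are at most $Z=(2n(T+1))^{Q+2}$ timed events.

A *transition* appends one stop. The vehicle either drives there directly or, if it is empty, returns to the depot so that a new tour starts. A request may be delivered only if it is on board, and picked up only if it is not. The transition must respect all time constraints, the capacity, and the fleet size, which can be checked from its two events. An event is *final* if the vehicle is empty and can return by time $T$. Scheduled feasible solutions correspond to walks from the initial event to a final event that visit every stop exactly once.

Choose a block length $h\le 2n$ and divide the $2n$ transitions into $g=\lceil 2n/h\rceil$ consecutive blocks of prescribed lengths at most $h$. Each block receives an acyclic network, as in the dynamic program of Psaraftis (1980). A node is a timed event together with the set of stops visited so far *within the block*. An arc is a transition to a stop outside this set. A source is joined to the nodes whose set is empty, and the nodes whose set has the prescribed size are joined to a sink. The model is as follows.

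1. Each network carries a unit flow. The first flow starts at the initial event, and the last flow ends at final events.
2. The distribution of the last event of a block equals that of the first event of the next block. This distribution is encoded by $\lceil\log Z\rceil$ binary variables.
3. Let $z_{ji}$ be the flow on those transitions of block $i$ that append stop $j$. We require $\sum_i z_{ji}=1$ and encode $(z_{ji})_i$ by $\lceil\log g\rceil$ binary variables.

The map $\pi$ adds up the location arcs traversed by the flows, including the last return to the depot. The binary variables thus assign stops to blocks, while the order within each block is left to the continuous variables. For $g=1$ we obtain a linear program, of size $4^n n^{O(1)}$ if $Q$ is fixed and $T$ is polynomially bounded.

## 3 Theoretical Analysis

We begin with the upper bounds.

**Theorem 1.**

*(a) Every DARP instance has an exact formulation of size $O(n^2)$ with at most $2n\lceil\log 2n\rceil$ integer variables, all binary.*

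*(b) Fix $Q$ and $a\ge1$. There is a constant $C$ with the following property for all $n\ge C$ and $Cn^2\le m\le2^{n/2}$. Every instance with capacity $Q$, integer time data, and $T\le n^a$ has an exact formulation of size at most $m$ with at most $Cn\log(n/\log m)$ integer variables, all binary.*

Electronic companion A contains the proof.

For the lower bound we define an instance $I_{n,Q}$, where $n\ge3$ and $Q\ge2$. Let $N=\lfloor n/3\rfloor$. There are three classes $R_1,R_2,R_3$ of $N$ requests each, and at most two further requests. Their times are fixed as follows.

| Requests | Passengers | Pick-up time | Delivery time |
|---|---|---|---|
| $R_1$ | 1 | 1 | 6 |
| $R_2$ | 1 | 2 | 3 |
| $R_3$ | 1 | 4 | 5 |
| remaining $n-3N$ | $Q$ | 1 | 6 |

Travel times between distinct locations are $1$, service times are $0$, $T=L_i=7$, and $K=n-2N$.

Every vehicle must make a pick-up at time 1. The vehicles that take one of the remaining requests are then full and can serve nothing else. Each of the other $N$ vehicles must make a pick-up at time 2 and at time 4. Its tour is therefore
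$$0\to i_1^+\to i_2^+\to i_2^-\to i_3^+\to i_3^-\to i_1^-\to0,\qquad (i_1,i_2,i_3)\in R_1\times R_2\times R_3. \tag{2}$$
All these tours are feasible. We may thus identify $X$ with the set of the $(N!)^2$ partitions of $R_1\cup R_2\cup R_3$ into *triples* with one request from each class.

**Theorem 2.** *There are absolute constants $\alpha,\eta\in(0,1)$ such that, for all $n\ge3$ and $Q\ge2$, every $\eta$-accurate linear or semidefinite formulation of $I_{n,Q}$ with size $m$ and $k$ integer variables satisfies*
$$k\ \ge\ \alpha n\,\log\frac{\alpha n}{\log(m+n)}. \tag{3}$$

The proof is given in electronic companion B and uses the four propositions of Section 4. Together, the two theorems determine the trade-off.

**Theorem 3.** *Fix $Q\ge2$ and $a\ge1$. Let $k(n,m)$ be the least $k$ such that every instance with $n$ requests, capacity $Q$, integer time data, and $T\le n^a$ has an exact formulation of size at most $m$ with at most $k$ integer variables. There are constants $C,\beta>0$ such that*
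$$k(n,m)=\Theta\Bigl(n\log\frac{n}{\log m}\Bigr)\qquad\text{uniformly for } n\ge C,\quad Cn^2\le m\le 2^{\beta n}.$$
*The same holds if only binary variables are admitted as integer variables. It also holds if semidefinite or $\eta$-accurate formulations are admitted, with $\eta$ from Theorem 2.*

We draw three conclusions.

- Fixing all customer times does not reduce the worst-case order of the number of integer variables. In particular, the withdrawn integrality statement of Gaul et al. (2023) cannot be restored by adding continuous variables and polynomially many valid inequalities.
- For any fixed $\delta>0$, even $2^{n^{1-\delta}}$ inequalities save only a constant factor over the compact model of Section 2.2.
- The second seat is decisive. With $Q=1$ and fixed times, a flow model needs no integer variables. With $Q=2$, the worst case already has the largest possible order for polynomial size.

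For exact formulations, neither the time windows nor the large fleet are essential.

**Corollary 4.** *Let $n$ be divisible by 3. Consider $n$ single-passenger requests, one vehicle of capacity $Q\ge2$, and time constraints that are never binding. Every exact formulation of this instance satisfies (3).*

Theorem 3 and Corollary 4 are proved in electronic companion C.

## 4 Lower Bounding Methods

The proof of Theorem 2 has four steps. First, a formulation with few integer variables yields a convex model that contains a not too small family of solutions (Section 4.1). Second, every such family approximately contains any sparse pattern (Section 4.2). Third, we construct a pattern that carries a system of parity equations (Section 4.3). Finally, a small convex model that contains the solutions of this pattern must misjudge some objective (Section 4.4).

### 4.1 Elimination of Integer Variables

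Fixing $k$ binary variables preserves a fraction $2^{-k}$ of the solutions. Fixing general integer variables may preserve only one solution. The next proposition shows that a small perturbation restores a loss that is only exponential in $k$. The corresponding factor in Cevallos et al. (2018) is $k^{O(k)}$ at constant accuracy, which would cost us the logarithm in Theorem 2.

**Proposition 5.** *Let $Y$ be convex, let $\sigma:Y\to\mathbb R^k$ be affine, and let $(y_x)_{x\in X}$ be a finite nonempty family in $Y$ with $\sigma(y_x)\in\mathbb Z^k$. For every integer $M\ge2$ there are $z^*\in\mathbb Z^k$ and $\mathcal A\subseteq X$ with $|\mathcal A|\ge(8M^2)^{-k}|X|$ such that each $x\in\mathcal A$ has a point $y'_x\in Y$ with*
$$\sigma\bigl((1-\tfrac1M)\,y_x+\tfrac1M\,y'_x\bigr)=z^*.$$

The proof in electronic companion D combines a parity argument, related to the midpoint lemma of Lubin et al. (2022), with an entropy form of the volume inequality of Milman and Pajor (2000).

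### 4.2 Sparse Patterns in Large Families of Solutions

A *pattern* is a hypergraph with three vertex classes in which every edge consists of one vertex of each class and every vertex lies in at most five edges. A *placement* maps the vertices of class $j$ into $R_j$, for $j=1,2,3$. It therefore maps edges to triples. A *matching* is a set of disjoint edges.

**Proposition 6.** *For every $\gamma\in(0,1)$ there is $\theta_0\in(0,1)$ with the following property. Let $G$ be a pattern with $\tau\ge1$ vertices, and suppose that $\theta=\tau/N\le\theta_0$. Let $\mathcal A$ be a family of at least $\theta^{\gamma N/1000}(N!)^2$ partitions into triples. Then there is an injective placement $\varphi$ such that, for every matching of $G$, some member of $\mathcal A$ contains the images of all but at most $\gamma\tau$ of its edges.*

The important point is that one placement serves all matchings at once. The proof in electronic companion E uses a container argument in the spirit of Kleitman and Winston (1982). It also uses an entropy variant of the dependent random choice embedding of Conlon et al. (2009).

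### 4.3 A Pattern for Parity Equations

A random vector in $\{\pm1\}^d$ is *$r$-wise independent* if any $r$ of its coordinates are jointly uniform. A *grouping* of a tripartite graph is a partition of its vertices into groups with at most one vertex per class. Its weight is the total weight of the edges inside the groups.

**Proposition 7.** *There are constants $\rho\in(0,1)$, $\Lambda\ge1$, and $C_0\in\mathbb N$ with the following property. For every integer $r\ge1$ and $d=C_0r$, there are a tripartite graph $\Gamma$ with $\tau=444d$ vertices, each in at most five triangles, a $4r$-wise independent vector $\xi\in\{\pm1\}^d$, and edge weights $w_b$ with values in $[0,\Lambda+1]$ that depend affinely on $b\in[-1,1]^d$, such that:*

1. *$\exp(1152\rho^4d)\le2^{r/2}$.*
2. *For every value of $\xi$, some partition of $\Gamma$ into triangles has $w_{\rho\xi}$-weight $\Lambda\tau+\rho d$.*
3. *The maximum $w_b$-weight $w^*(b)$ of a grouping satisfies $\mathbb E\,w^*(b)\le\Lambda\tau+\rho d/2$ for uniform $b\in\{\pm1\}^d$.*

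The construction in electronic companion F uses the sparse parity check matrices of Gallager (1963). It also uses the classical gadgets for three-dimensional matching and partition into triangles (Garey and Johnson, 1979).

### 4.4 Small Convex Models and Bounded Independence

**Proposition 8.** *Let $Y$ be defined by linear equations and a linear matrix inequality of order $m$. Let $w_b(y)$ be affine in $b$ for fixed $y$ and affine in $y$ for fixed $b$, with $0\le w_b(y)\le U$ on $[-1,1]^d\times Y$. Let $\xi\in\{\pm1\}^d$ be $4r$-wise independent with $r\ge1$, and choose a point $y_\xi\in Y$ for each value of $\xi$. Then, for $\rho,\gamma\in(0,1)$ and uniform $b\in\{\pm1\}^d$,*
$$\mathbb E\,w_{\rho\xi}(y_\xi)\ \le\ \mathbb E\sup_{y\in Y}w_b(y)+U\Bigl(\gamma+\gamma^{-1}m^{3/2}\,2^{1-r}\exp(1152\rho^4d)\Bigr).$$

The proof in electronic companion G factorizes the slack as in Yannakakis (1991) and approximates the factors by squares of low degree. That strategy goes back to Lee et al. (2015). For exponential bounds of this type, see Kothari and Lin (2026) and arXiv:2612.35578.

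## 5 Conclusion

For fixed capacity $Q\ge2$ and polynomially bounded integer time data, we have determined the worst-case trade-off between inequalities and integer variables in cost-independent DARP formulations. It is $k=\Theta(n\log(n/\log m))$, from quadratic up to exponential size. The lower bound comes from very simple tours, in which one passenger stays on board while two others are served.

The result is asymptotic, and our constants $\alpha$ and $\eta$ are very small. It does not predict running times on benchmark instances. It also does not cover models whose constraints are tailored to a given cost vector, and the costs in the proof are not proportional to the travel times. Two natural questions are the leading constant for polynomial size and the largest error $\eta$ for which $\Omega(n\log n)$ integer variables remain necessary.

# Electronic Companions

Auxiliary symbols introduced in a companion are local to it.

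## A Proof of Theorem 1

The formulation of Section 2.2 has $O(n^2)$ inequalities and encodes $2n$ vectors of length $2n$. This proves (a).

For (b), we first show that the formulation of Section 2.3 is exact. A feasible solution with an integer schedule gives one path per block, and hence an integer feasible point.

Conversely, take an integer feasible point and decompose each of its unit flows into paths. All paths of block $i$ have the same first event and, unless $i=g$, the same last event. A path appends stop $j$ at most once, and $z_{ji}\in\{0,1\}$. Therefore each path of block $i$ appends exactly the stops with $z_{ji}=1$. Any choice of one path per block thus concatenates to a feasible solution. If the paths are chosen independently according to their weights, the expected arc vector is $\pi(y)$. Hence $\pi(y)\in\operatorname{conv}X$.

Put $\lambda=\log m$. If $\lambda<n^{2/3}$, then $\log(n/\lambda)\ge\frac13\log n$, and (a) suffices. Otherwise take $h=\lfloor\lambda^2/(100n)\rfloor$, which is positive for large $n$.

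The only inequalities are the nonnegativity constraints of the flows. There are at most $(2\mathrm en/h)^h$ sets of at most $h$ stops, so the size is at most $3gZ^2(2\mathrm en/h)^h$. Using $\log u\le2\sqrt u$, the logarithm of the size is at most
$$O(\log n)+2\sqrt{2\mathrm enh}\ \le\ O(\log n)+\lambda/2\ \le\ \lambda$$
for large $n$. Moreover, $g=O((n/\lambda)^2)=O(n^{2/3})$ and $n/\lambda\ge2$. The number of binary variables is therefore at most
$$2n\lceil\log g\rceil+g\lceil\log Z\rceil=O(n\log(n/\lambda)).\qquad\square$$

## B Proof of Theorem 2

Take $\rho,\Lambda,C_0$ from Proposition 7. Fix an integer $M>20\cdot444(\Lambda+1)/\rho$, set $\eta=\gamma=1/M$, and take $\theta_0$ from Proposition 6.

Consider an $\eta$-accurate formulation of $I_{n,Q}$. For $\bar x=\pi(y)$, add the constraints $\bar x\ge0$, the degree equations at all stops, and $\bar x_{ij}=0$ for all arcs that occur in no feasible solution. The result is still an $\eta$-accurate formulation, of size at most $m+(2n+1)^2$. Denote its feasible region by $Y$. The proof has four steps.

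**1. A convex model.** Proposition 5 gives $z^*$ and $\mathcal A\subseteq X$. Define
$$Y'=\{(y,y')\in Y\times Y:\ \sigma((1-\gamma)y+\gamma y')=z^*\}.$$
This set has size at most $m'=2(m+(2n+1)^2)$ and contains $(y_x,y'_x)$ for each $x\in\mathcal A$.

Apply Proposition 7 with $r=\lceil3\log m'+4\log M+2\rceil$. Then $\tau\le C_1\log(m+n)$ for an absolute constant $C_1$. We show that the two conditions
$$\tau\le\theta_0N\qquad\text{and}\qquad(8M^2)^{-k}\ge(\tau/N)^{\gamma N/1000} \tag{4}$$
cannot both hold. Suppose that they do. The triangles of $\Gamma$ form a pattern, so Proposition 6 gives an injective placement. We use it to identify the vertices of $\Gamma$ with requests.

**2. Metric costs.** For $i_j\in R_j$, transfer the weights of edges $i_1i_2$, $i_2i_3$, and $i_3i_1$ of $\Gamma$ to the arcs $(i_1^+,i_2^+)$, $(i_2^-,i_3^+)$, and $(i_3^-,i_1^-)$, respectively, and to their reverse arcs. All other arcs have weight $0$. The reverse arcs occur in no feasible solution.

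By (2), the weight $w_b^\top x$ of a solution is the weight of the grouping that it induces on $\Gamma$. Hence $w_b^\top x\le w^*(b)$.

Let $\iota_j=1$ for the $2\tau$ stops of the requests in $\Gamma$, and let $\iota_j=0$ for all other locations. For $i\ne j$ set
$$\bar c_{ij}=(\Lambda+1)(\iota_i+\iota_j)-w_b(i,j).$$
This cost is $0$ if $\iota_i+\iota_j=0$, equals $\Lambda+1$ if $\iota_i+\iota_j=1$, and lies in $[\Lambda+1,2(\Lambda+1)]$ otherwise. The costs are therefore metric.

With $U=(\Lambda+1)\tau$, the added constraints imply
$$0\le w_b^\top\pi(y)\le U\qquad\text{and}\qquad\bar c^\top\pi(y)=4U-w_b^\top\pi(y)\qquad\text{for all }y\in Y.$$
By (1), integer feasible points satisfy $w_b^\top\pi(y)\le w^*(b)+4\gamma U$. For $(y,y')\in Y'$, the point $(1-\gamma)y+\gamma y'$ is integer feasible, and its weight differs from that of $y$ by at most $\gamma U$. Part 3 of Proposition 7 now gives
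$$\mathbb E\sup_{(y,y')\in Y'}w_b^\top\pi(y)\ \le\ \Lambda\tau+\rho d/2+5\gamma U. \tag{5}$$

**3. The contradiction.** For each value of $\xi$, take the triangle partition from part 2 of Proposition 7. Some $x_\xi\in\mathcal A$ contains all but at most $\gamma\tau$ of its triangles. Since all edge weights lie in $[0,\Lambda+1]$,
$$w_{\rho\xi}^\top x_\xi\ \ge\ \Lambda\tau+\rho d-3\gamma U. \tag{6}$$

Apply Proposition 8 to $Y'$, the objectives $w_b^\top\pi(y)$, and the points $(y_{x_\xi},y'_{x_\xi})$. By part 1 of Proposition 7 and the choice of $r$, the error term is at most
$$U\bigl(\gamma+\gamma^{-1}(m')^{3/2}2^{1-r/2}\bigr)\le2\gamma U.$$
With (5) and (6), this yields $\rho d/2\le10\gamma U=10\cdot444(\Lambda+1)d/M$, contrary to the choice of $M$.

**4. The bound.** Choose $\alpha=\min\{\theta_0/(5C_1),\ \gamma/(5000\log(8M^2))\}$. Since $N\ge n/5$, we have $\alpha n/\log(m+n)\le\theta_0N/\tau$.

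If $\tau>\theta_0N$, the right-hand side of (3) is negative. Otherwise the second condition in (4) fails, and
$$k>\frac{\gamma N\log(N/\tau)}{1000\log(8M^2)}\ \ge\ \alpha n\log\frac{N}{\tau}\ \ge\ \alpha n\log\frac{\alpha n}{\log(m+n)}.\qquad\square$$

## C Proofs of Theorem 3 and Corollary 4

The upper bound in Theorem 3 is Theorem 1(b). For the lower bound, note that $I_{n,Q}$ belongs to the class considered once $n\ge7$. Put $\beta=\alpha^2/4$. For $n\le m\le2^{\beta n}$ we have
$$\frac{\alpha n}{\log(m+n)}\ge\frac{\alpha n}{2\log m}\ge\sqrt{\frac n{\log m}}.$$
Theorem 2 thus gives $k\ge\frac\alpha2\, n\log(n/\log m)$. The upper bound uses exact linear formulations with binary variables, and the lower bound covers all variants named in the theorem. $\square$

For Corollary 4, divide the requests into three classes of size $N$, with $R_1=\{1,\dots,N\}$. Keep the arcs between stops that occur in (2), as well as $(0,1^+)$, $(N^-,0)$, and $(i^-,(i+1)^+)$ for $i<N$. Fix all other arcs to zero. These equations define a face of $\operatorname{conv}X$, and adding them to an exact formulation gives an exact formulation of that face.

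In a tour of this face, the stop after a delivery of class 3 is a delivery of class 1. It must belong to the only request on board. The tour is therefore a concatenation of the $N$ stop sequences (2) of a partition into triples, and every partition occurs. Replacing the fixed connecting arcs by depot arcs is an affine map. We obtain an exact formulation of $I_{n,Q}$ with the same $m$ and $k$, to which Theorem 2 applies. $\square$

## D Proof of Proposition 5

Let $h$ denote differential entropy with natural logarithms.

**Lemma D.1.** *Let $\mathcal K\subset\mathbb R^j$ be a convex body with $0$ in its interior. Every random vector $V$ in $\mathcal K$ with bounded density and mean $0$ satisfies*
$$h(V)\le\ln\bigl(2^j\operatorname{vol}(\mathcal K\cap-\mathcal K)\bigr).$$

*Proof.* Let $h^*\le\ln\operatorname{vol}\mathcal K$ be the supremum of these entropies. Take an independent copy $V'$ of $V$ and put $W=(V+V')/2$. The vector $W$ satisfies the same assumptions, so $h(W)\le h^*$.

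Given $W=u$, the vector $V$ lies in $\mathcal K\cap(2u-\mathcal K)$. By the Brunn–Minkowski inequality, the volume $v(u)$ of this set is a log-concave function of $u$. A linear change of variables and Jensen's inequality give
$$2h(V)-j\ln2=h(W,V)\le h^*+\mathbb E\ln v(W)\le h^*+\ln v(0).$$
Taking the supremum over $V$ proves the claim. $\square$

Write $p_x=\sigma(y_x)$, and let $\mu$ be the uniform distribution on $X$.

**1. A measure with an integer mean.** Some residue class $\mathcal L$ modulo $M\mathbb Z^k$ has $\mu(X_0)\ge M^{-k}$, where $X_0=\{x:p_x\in\mathcal L\}$. Let $\mathcal Z$ be the finite set $\mathcal L\cap\operatorname{conv}\{p_x:x\in X_0\}$. Consider families $(\nu_z)_{z\in\mathcal Z}$ of nonnegative measures on $X_0$ with
$$\sum_z\nu_z=\mu|_{X_0},\qquad\sum_x\nu_z(x)(p_x-z)=0\quad\text{for all }z\in\mathcal Z.$$
They form a polytope. It is nonempty, because each $x$ can be assigned to $z=p_x$. Choose a family that minimizes $\sum_z\nu_z(X_0)\|z\|^2$.

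Suppose that $\nu_z$ and $\nu_{z'}$ are nonzero for distinct $z,z'$ that are congruent modulo $2M$. Their midpoint belongs to $\mathcal Z$. Move multiples of $\nu_z$ and $\nu_{z'}$ of equal positive mass to the midpoint. This preserves the constraints and strictly decreases the objective, a contradiction.

The class $\mathcal L$ splits into $2^k$ classes modulo $2M$, so at most $2^k$ of the measures are nonzero. Fix $z$ such that $\nu=\nu_z$ has mass at least $(2M)^{-k}$.

**2. A concentrated subfamily.** Let $\mathcal K=\operatorname{conv}\{p_x-z:\nu(x)>0\}$, let $j\le k$ be its dimension, and let $\mathcal K_0=\mathcal K\cap-\mathcal K$. The origin is a convex combination of all generating points with positive weights, so it lies in the relative interior of $\mathcal K$. If $j=0$, take $\mathcal A=\operatorname{supp}\nu$, $z^*=z$, and $y'_x=y_x$. Otherwise we work in the linear span of $\mathcal K$.

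Put $\delta=1/(2M-1)$. Draw $x$ from the normalized measure $\nu$, and independently draw $v$ uniformly from $\mathcal K_0$. Lemma D.1 applies to $(1-\delta)(p_x-z)+\delta v$. The density of this vector at $u$ is
$$\frac{\Pr[(1-\delta)(p_x-z)\in u-\delta\mathcal K_0]}{\delta^j\operatorname{vol}\mathcal K_0}.$$
The entropy is at least minus the logarithm of the maximum density. Hence the numerator is at least $(\delta/2)^j\ge(4M)^{-k}$ for some $u$.

Let $\mathcal A$ consist of those $x\in\operatorname{supp}\nu$ for which the event in the numerator holds. Then $\mu(\mathcal A)\ge\nu(\mathcal A)\ge(8M^2)^{-k}$.

**3. A common integer point.** Fix $x_0\in\mathcal A$. For every $x\in\mathcal A$,
$$p_{x_0}-p_x\in\frac{2\delta}{1-\delta}\,\mathcal K_0=\frac1{M-1}\,\mathcal K_0.$$
Since $z+\mathcal K\subseteq\sigma(Y)$, there is $y'_x\in Y$ with $\sigma(y'_x)=z+(M-1)(p_{x_0}-p_x)$. Consequently,
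$$\sigma\bigl((1-\tfrac1M)y_x+\tfrac1My'_x\bigr)=p_{x_0}+\frac{z-p_{x_0}}M=:z^*.$$
This point does not depend on $x$. It is integral because $z$ and $p_{x_0}$ both belong to $\mathcal L$. $\square$

## E Proof of Proposition 6

**Lemma E.1.** *Let $H$ be a set of $pN^3>0$ triples, and let $G$ be a pattern with $\tau\ge1$ vertices. A uniformly random placement maps all edges of $G$ into $H$ with probability at least $p^{57\tau}$.*

*Proof.* For a random vector with $j$ coordinates, each ranging over a set of size $N$, call $j\ln N$ minus its entropy the *deficiency*. The chain rule gives two facts.

(i) If one coordinate lies in a set $C$ determined by the other coordinates, then $\mathbb E\ln(N/|C|)$ is at most the deficiency.

(ii) Appending a coordinate that is conditionally uniform on a set $C$ determined by the vector increases the deficiency by $\mathbb E\ln(N/|C|)$.

Choose a root $(a_1,a_2,a_3)$ uniformly from $H$. Its deficiency is $\lambda=\ln(1/p)$. Initially map all vertices of class $j$ to $a_j$. Then, in rounds $j=1,2,3$, resample the image of each vertex $v$ of class $j$. The new image is drawn independently and uniformly from the set $C_v$ of values that keep all edges at $v$ in $H$.

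Every edge contains exactly one vertex of class $j$, so all edges stay in $H$. The set $C_v$ contains $a_j$. It is determined by the new images of the neighbors of $v$ in lower classes and by the root coordinates of higher classes.

Put $\lambda_v=\mathbb E\ln(N/|C_v|)$. Let $V_v$ be the set of vertices reachable from $v$ by one or more steps, each to a neighbor in a lower class. By (ii), the root together with the images of $V_v$ has deficiency $\lambda+\sum_{u\in V_v}\lambda_u$. Applying (i) to the coordinate $a_j$ gives
$$\lambda_v\le\lambda+\sum_{u\in V_v}\lambda_u.$$
Thus $\lambda_v\le\lambda$ in class 1 and $\lambda_v\le6\lambda$ in class 2. In class 3, the set $V_v$ has at most 5 vertices of class 2 and 25 of class 1, so $\lambda_v\le56\lambda$.

The root and the final placement together have deficiency at most $57\tau\lambda$. Omitting the root does not increase the deficiency. The final placement therefore takes at least $N^\tau p^{57\tau}$ different values, and each of them maps all edges into $H$. $\square$

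Put $\varepsilon=\gamma/1000$. We take $\theta_0\le1/100$ so small that $2\sqrt{\theta_0}\le\varepsilon$, and impose one more condition at the end. For a set $S$ of fewer than $N$ triples and a family $\mathcal B$ of partitions, define
$$\mathcal B(S)=\{x\in\mathcal B:S\subseteq x\},\qquad\operatorname{dens}(S,\mathcal B)=\frac{|\mathcal B(S)|}{((N-|S|)!)^2}.$$

**1. Choice of a set of triples.** A *state of level $j$* consists of sets $S$ and $H$ of triples and a family $\mathcal B\subseteq\mathcal A(S)$ such that

- $|S|\le j\tau$ and $|H|\le(1-j\sqrt\theta)N^3$,
- $\operatorname{dens}(S,\mathcal B)\ge\theta^{\varepsilon N}(\theta/2)^{j\tau}$,
- every member of $\mathcal B$ has at most $2j\tau$ triples outside $H\cup S$.

The empty set, the set of all triples, and $\mathcal A$ form a state of level 0. No level exceeds $\theta^{-1/2}$. Fix a state of maximum level $j$, and note that $j\tau\le\sqrt\theta N$.

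**2. The set $H$ is dense.** Let $p=|H|/N^3$, $N_0=N-|S|\ge0.9N$, and $h=\lceil N/2\rceil$. Each member of $\mathcal B$ has at least $N-3\sqrt\theta N\ge h$ triples in $H\setminus S$. Choosing $h$ of them and completing the partition arbitrarily gives
$$\operatorname{dens}(S,\mathcal B)\le\binom{|H|}{h}\Bigl(\frac{(N_0-h)!}{N_0!}\Bigr)^2\le(2\mathrm epN^2)^h\Bigl(\frac{\mathrm e}{N_0}\Bigr)^{2h}\le(50p)^h.$$
Here we used $N_0!/(N_0-h)!\ge(N_0!)^{h/N_0}\ge(N_0/\mathrm e)^h$. On the other hand,
$$\operatorname{dens}(S,\mathcal B)\ge\theta^{(\varepsilon+2\sqrt\theta)N}\ge\theta^{4\varepsilon h}.$$
Hence $p\ge\theta^{4\varepsilon}/50$.

**3. Few triples of $H$ are rare.** Call $S'\supseteq S$ *popular* if $|S'\setminus S|\le\tau$ and
$$\operatorname{dens}(S',\mathcal B)\ge\theta^{|S'\setminus S|}\operatorname{dens}(S,\mathcal B).$$
A popular set is contained in a member of $\mathcal A$. Call a triple $f\notin S'$ *rare for $S'$* if $\operatorname{dens}(S'\cup\{f\},\mathcal B)<\theta\operatorname{dens}(S',\mathcal B)$. We claim that fewer than $\sqrt\theta N^3$ triples of $H$ are rare for any popular $S'$.

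Let $N_1=N-|S'|$. A rare triple lies in less than a fraction $\theta/N_1^2$ of the members of $\mathcal B(S')$. Moreover, at most $N_1^3$ triples outside $S'$ occur in these members. The average member thus has at most $\theta N_1\le\tau$ rare triples. The subfamily $\mathcal B'$ of members with at most $2\tau$ rare triples therefore comprises at least half of $\mathcal B(S')$.

If the claim failed, then $S'$, the set $H$ without its rare triples, and $\mathcal B'$ would form a state of level $j+1$. This contradicts the maximality of $j$.

**4. A random placement.** Let $\varphi$ be a uniformly random placement. For each matching of $G$, process the images of its edges in a fixed order, starting from $S'=S$. Ignore an image outside $H$. *Reject* an image in $H$ if it is rare for the current $S'$, and add it to $S'$ otherwise. The set $S'$ stays popular.

The images of the edges of a matching are independent uniform triples. Each is therefore rejected with conditional probability at most $\sqrt\theta$. The probability of at least $\gamma\tau/2$ rejections is at most $2^\tau\theta^{\gamma\tau/4}$. Since $G$ has at most $2\tau$ edges, it has at most $4^\tau$ matchings.

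Similarly, order the vertices and call a vertex *repeated* if its image equals an earlier image. This has conditional probability at most $\theta$. The probability of at least $\gamma\tau/2$ repeated vertices is at most $2^\tau\theta^{\gamma\tau/2}$.

The probability that any of these bad events occurs is at most $(16\,\theta^{\gamma/4})^\tau$. By Lemma E.1 and step 2, the probability that all edges are mapped into $H$ is at least $(50^{-57}\theta^{0.228\gamma})^\tau$. For sufficiently small $\theta_0$, the latter number is larger.

Hence some placement maps all edges into $H$, has fewer than $\gamma\tau/2$ rejections for every matching, and has fewer than $\gamma\tau/2$ repeated vertices. Move the repeated vertices to distinct unused requests of their classes, which is possible because $\tau\le N$. This makes the placement injective and changes fewer than $\gamma\tau/2$ edge images of any matching. $\square$

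## F Proof of Proposition 7

Set
$$\Delta=10^{18},\qquad\rho=6/\sqrt\Delta,\qquad\Lambda=15\Delta,\qquad C_0=32\Delta^{3/2}.$$
Then $1152\rho^4d=1152\cdot1296\cdot32\,r/\sqrt\Delta<r/20$, which gives part 1.

**1. The vector $\xi$.** Take six independent uniformly random partitions of $\{1,\dots,d\}$ into cells of size $\Delta$. Consider a nonempty set of $s\le4r$ coordinates. If it meets every cell of a partition evenly, it can be split into pairs that lie within cells. There are at most $s^{s/2}$ pairings, and each has this property with probability at most $(2\Delta/d)^{s/2}$.

The expected number of nonempty sets of at most $4r$ coordinates that meet all cells of all six partitions evenly is therefore at most
$$\sum_{s=1}^{4r}\Bigl(\frac{\mathrm ed}s\Bigr)^s\Bigl(\frac{2\Delta s}d\Bigr)^{3s}=\sum_{s=1}^{4r}\Bigl(\frac{8\mathrm e\Delta^3s^2}{d^2}\Bigr)^s\le\sum_{s\ge1}(\mathrm e/8)^s<1.$$
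Fix partitions for which no such set exists.

Give each of the $6d/\Delta$ cells a variable with values in $\{\pm1\}$. For an assignment $\omega$, let $\xi_a(\omega)$ be the product of the variables of the six cells that contain coordinate $a$. For uniform $\omega$, every product of between 1 and $4r$ distinct coordinates of $\xi=\xi(\omega)$ has mean zero. Thus $\xi$ is $4r$-wise independent.

For uniform $b$, each $b^\top\xi(\omega)$ is a sum of $d$ independent signs. The expected maximum of $L$ such sums is at most $\sqrt{2d\ln L}$. Therefore
$$\mathbb E\max_\omega b^\top\xi(\omega)\le d\sqrt{12\ln2/\Delta}\le\rho d/2. \tag{7}$$

**2. Ternary constraints.** Index the six partitions by the off-diagonal positions of a $3\times3$ array. For each coordinate $a$, fill these positions with the variables of the cells containing $a$, and put three new variables on the diagonal. A variable in column $j$ has class $j$.

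Introduce four constraints for $a$. Each *row constraint* admits the four assignments of its row with product $1$. The *diagonal constraint* admits all eight assignments of the diagonal. Every constraint contains one variable of each class. Every $\omega$ extends uniquely to an assignment that satisfies the row constraints, and the product of the diagonal is then $\xi_a(\omega)$.

**3. A hypergraph.** For a variable of class $j$ that occurs in $g$ constraints, where $g\in\{2,\Delta\}$, create a cycle of $2g$ *rim vertices* that alternate between the other two classes. For each occurrence create two *tips* of class $j$, labeled $+1$ and $-1$. Extend each of the $2g$ pairs of consecutive rim vertices by its own tip to a hyperedge, so that the labels alternate around the rim.

There are exactly two ways to cover the rim by disjoint hyperedges. Each leaves all tips of one label free. We call that label the *value* of the variable.

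For every constraint and every assignment that it admits, add the hyperedge consisting of the three corresponding tips. Assignments that satisfy all constraints then give perfect matchings. There are $12d$ occurrences, so the hypergraph has $48d$ vertices and $24d+20d=44d$ hyperedges. Every vertex lies in at most five hyperedges.

**4. The graph $\Gamma$.** Replace each hyperedge $f=\{v_1,v_2,v_3\}$, with $v_j$ of class $j$, by nine new vertices $f_j,f'_j,f''_j$ and the edges of the seven triangles
$$\{f_1,f_2,f_3\},\qquad\{v_j,f'_j,f''_j\},\qquad\{f_j,f'_j,f''_j\}\qquad(j=1,2,3).$$
Here $f_j$ has class $j$, while $f'_j$ and $f''_j$ have the other two classes. The resulting graph has $48d+9\cdot44d=444d$ vertices. Old vertices are pairwise nonadjacent, as are new vertices of different hyperedges. It follows that there are no triangles other than those listed, and each vertex lies in at most five.

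If the nine new vertices of $f$ are covered by disjoint triangles, there are only two possibilities. Either $\{f_1,f_2,f_3\}$ and all three triangles $\{v_j,f'_j,f''_j\}$ are used, in which case we call $f$ *selected*. Or the three triangles $\{f_j,f'_j,f''_j\}$ are used.

If $f$ belongs to the diagonal constraint of coordinate $a$, let $\operatorname{sgn}f$ be the product of its three labels, and give the edge $f_1f_2$ the weight $\Lambda+b_a\operatorname{sgn}f$. All other edges have weight $\Lambda$. Every $\omega$ then gives a triangle partition of weight $\Lambda\tau+b^\top\xi(\omega)$. Taking $b=\rho\xi(\omega)$ proves part 2.

**5. Arbitrary groupings.** Fix a grouping. Call a vertex *regular* if its group is a triangle of $\Gamma$, and let $u$ be the number of other vertices. A group of $g\le3$ vertices that is not a triangle contains at most $g-1\le2g/3$ edges. Hence the grouping contains at most $\tau-u/3$ edges.

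Assign to each variable its rim, its tips, and the new vertices of its rim hyperedges. Assign to each constraint the new vertices of its hyperedges. This partitions the vertices of $\Gamma$. Call coordinate $a$ *intact* if all vertices assigned to its nine variables and four constraints are regular. At most $\Delta u$ coordinates are not intact.

If all vertices of a variable are regular, its selected rim hyperedges cover the rim exactly, so the variable has a value. Let $\omega$ consist of these values for the cell variables, completed arbitrarily.

For an intact coordinate $a$, each tip of its constraints lies in exactly one selected hyperedge. Each of its four constraints therefore selects precisely the hyperedge given by the values of its variables. In particular, the row constraints hold. The edge $f_1f_2$ of a diagonal hyperedge lies inside a group exactly when $f$ is selected. Thus the terms involving $b_a$ add up to $b_a\xi_a(\omega)$.

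For any other coordinate, these terms add up to at most $4\le b_a\xi_a(\omega)+5$. The weight of the grouping is consequently at most
$$\Lambda(\tau-u/3)+b^\top\xi(\omega)+5\Delta u=\Lambda\tau+b^\top\xi(\omega).$$
Together with (7), this proves part 3. $\square$

## G Proof of Proposition 8

We write $\|\cdot\|$ for the Frobenius norm. For a matrix-valued function $F$ on $\{\pm1\}^d$, let $\|F\|_p=(\mathbb E\|F(b)\|^p)^{1/p}$ with $b$ uniform. Its Fourier expansion is $F=\sum_S\widehat F(S)\chi_S$, where $\chi_S(b)=\prod_{a\in S}b_a$. Define
$$\mathcal T F=\sum_S\rho^{|S|}\widehat F(S)\chi_S,\qquad\mathcal P F=\sum_{|S|\le2r}\rho^{|S|}\widehat F(S)\chi_S.$$

The hypercontractive inequality of Bonami (1970) states that
$$\|F\|_4^2\le\sum_S3^{|S|}\|\widehat F(S)\|^2 \tag{8}$$
for scalar $F$. It extends to matrices because $\|F\|_4^2\le\sum_{i,j}\|F_{ij}\|_4^2$.

**Lemma G.1.** *Let $F$ take positive semidefinite values of order $m$. There is a positive semidefinite block matrix $W=(W_{S,S'})$, indexed by subsets of $\{1,\dots,d\}$ and with blocks of order $m$, such that $\|W\|\le\|F\|_2$ and*
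$$\mathcal TF=\sum_{S,S'}(2\rho)^{|S|+|S'|}\chi_S\chi_{S'}W_{S,S'}. \tag{9}$$

*Proof.* We use induction on $d$. For $d=0$ take $W=F$. For $d\ge1$, let $W^+$ and $W^-$ be the matrices for the restrictions of $F$ to $b_d=1$ and $b_d=-1$.

Write $W^\pm=V_\pm V_\pm^\top$ with square factors. By the polar decomposition, we may multiply $V_-$ on the right by an orthogonal matrix so that $V_+^\top V_-$ is symmetric and positive semidefinite. This is the Procrustes alignment, used in a similar estimate by Tu et al. (2016).

Write $V_\pm=A\pm B$. Then
$$V_+^\top V_-=(A^\top A-B^\top B)+(B^\top A-A^\top B).$$
The second term is skew-symmetric and must vanish. Hence $B^\top A$ is symmetric and $B^\top B\preceq A^\top A$. Put
$$W_0=\tfrac12(W^++W^-)=AA^\top+BB^\top,\qquad W_1=\tfrac12(W^+-W^-)=AB^\top+BA^\top.$$
The two properties just obtained give
$$\|W_1\|^2=2\|AB^\top\|^2+2\operatorname{tr}\bigl((B^\top A)^2\bigr)\ge2\|AB^\top\|^2,\qquad\|BB^\top\|^2\le\operatorname{tr}(A^\top A\,B^\top B)=\|AB^\top\|^2.$$

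Listing the subsets without $d$ first, define
$$W=\begin{pmatrix}AA^\top+(1-\rho^2)BB^\top&\frac12AB^\top\\[2pt]\frac12BA^\top&\frac14BB^\top\end{pmatrix}=\begin{pmatrix}A\\\frac12B\end{pmatrix}\begin{pmatrix}A\\\frac12B\end{pmatrix}^{\!\top}+(1-\rho^2)\begin{pmatrix}B\\0\end{pmatrix}\begin{pmatrix}B\\0\end{pmatrix}^{\!\top}\succeq0.$$
In (9), the last coordinate contributes the factors $1$, $2\rho b_d$, $2\rho b_d$, and $4\rho^2$ to these four blocks. Their weighted sum is
$$W_0+\rho b_dW_1=\tfrac{1+\rho b_d}2W^++\tfrac{1-\rho b_d}2W^-.$$
The operator $\mathcal T$ averages the two restrictions with the same weights, so (9) follows by induction.

The upper left block of $W$ lies between $0$ and $W_0$ in the semidefinite order. Therefore
$$\|W\|^2\le\|W_0\|^2+\tfrac12\|AB^\top\|^2+\tfrac1{16}\|BB^\top\|^2\le\|W_0\|^2+\|W_1\|^2=\tfrac12\bigl(\|W^+\|^2+\|W^-\|^2\bigr)\le\|F\|_2^2.\quad\square$$

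**Lemma G.2.** *For $F$ as in Lemma G.1, there is a matrix-valued polynomial $G_0$ of degree at most $r$ with*
$$\|\mathcal PF-G_0G_0^\top\|_2\le2^{1-r}\sqrt m\,\exp(1152\rho^4d)\,\|F\|_2.$$

*Proof.* Factor $W=VV^\top$ with row blocks $V_S$, and put $G=\sum_S(2\rho)^{|S|}\chi_SV_S$. Then $\mathcal TF=GG^\top$. The Cauchy–Schwarz inequality, applied to the diagonal entries of $W$, gives
$$\nu:=\sum_S12^{|S|}\|\widehat G(S)\|^2=\sum_S(48\rho^2)^{|S|}\operatorname{tr}W_{S,S}\le\|W\|\sqrt{m(1+2304\rho^4)^d}\le\sqrt m\,\exp(1152\rho^4d)\|F\|_2.$$

Let $G_0$ be the part of $G$ of degree at most $r$. By (8), both $\|G\|_4$ and $\|G_0\|_4$ are at most $\sqrt\nu$, and $\|G-G_0\|_4\le2^{-r}\sqrt\nu$. Since
$$GG^\top-G_0G_0^\top=(G-G_0)G^\top+G_0(G-G_0)^\top,$$
Hölder's inequality gives $\|\mathcal TF-G_0G_0^\top\|_2\le2^{1-r}\nu$. The orthogonal projection onto degree at most $2r$ maps $\mathcal TF$ to $\mathcal PF$, fixes $G_0G_0^\top$, and does not increase the norm. $\square$

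We now prove the proposition. Let $\mathsf S(y)\succeq0$ be the matrix inequality of $Y$.

**1. Factorization.** Restrict $Y$ to the affine hull of the points $y_\xi$, where $\xi$ ranges over its values of positive probability. This can only decrease $\operatorname{val}(b)=\sup_{y\in Y}w_b(y)$. Let $\bar y=\mathbb E\,y_\xi$.

The kernel of $\mathsf S(\bar y)$ is contained in the kernel of every $\mathsf S(y_\xi)$, and hence in that of $\mathsf S(y)$ for every $y$ in the affine hull. After removing this kernel and applying a congruence, we may assume that $\mathsf S(\bar y)$ is an identity matrix of order at most $m$. If its order is zero, then $Y$ is an affine space on which every bounded $w_b$ is constant, and the claim is immediate.

Otherwise the semidefinite program defining $\operatorname{val}(b)$ is strictly feasible and bounded. By strong duality, for each $b\in\{\pm1\}^d$ there is $F(b)\succeq0$ with
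$$\operatorname{val}(b)-w_b(y)=\langle F(b),\mathsf S(y)\rangle\qquad\text{for all }y\in Y. \tag{10}$$
Taking $y=\bar y$ shows that $\|F(b)\|\le\operatorname{tr}F(b)\le U$.

**2. Bounding the second factor.** We have $\mathbb E\operatorname{tr}\mathsf S(y_\xi)\le m$. Put $\tilde y_\xi=y_\xi$ if $\operatorname{tr}\mathsf S(y_\xi)\le m/\gamma$, and put $\tilde y_\xi=\bar y$ otherwise. By Markov's inequality, the second case has probability at most $\gamma$. Thus
$$\|\mathsf S(\tilde y_\xi)\|\le m/\gamma,\qquad\mathbb E\,w_{\rho\xi}(y_\xi)\le\mathbb E\,w_{\rho\xi}(\tilde y_\xi)+\gamma U. \tag{11}$$

**3. Evaluation at $\xi$.** For fixed $y$, apply $\mathcal P$ to both sides of (10) as functions of $b$. Since $w_b(y)$ is affine in $b$,
$$(\mathcal P\operatorname{val})(b)-w_{\rho b}(y)=\langle(\mathcal PF)(b),\mathsf S(y)\rangle.$$
This holds for all $b$ and $y$, so we may substitute $b=\xi$ and $y=\tilde y_\xi$.

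Polynomials of degree at most $4r$ have the same expectation under $\xi$ as under the uniform distribution. This applies to $\mathcal P\operatorname{val}$, whose mean is $\mathbb E\operatorname{val}(b)$. It also applies to $\|(\mathcal PF-G_0G_0^\top)(b)\|^2$, with $G_0$ from Lemma G.2. Moreover, $\langle G_0(\xi)G_0(\xi)^\top,\mathsf S(\tilde y_\xi)\rangle\ge0$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\operatorname{val}(b)-\mathbb E\,w_{\rho\xi}(\tilde y_\xi)\ \ge\ -\frac m\gamma\,\|\mathcal PF-G_0G_0^\top\|_2\ \ge\ -\gamma^{-1}m^{3/2}2^{1-r}\exp(1152\rho^4d)\,U.$$
Combining this with (11) completes the proof. $\square$
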